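# Move the Query: Optimal Worst-Case Approximation on Sorted $\alpha$-Reachable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gollapudi, Krishnaswamy, Shiragur and Wardhan (2025) proved that beam search on a DiskANN graph finds $\frac{\alpha}{\alpha-1}$-approximate Euclidean nearest neighbors in a number of steps that does not depend on the dimension. They also showed that beam search can do no better. We show that another search on the same graph can, and we determine by how much.

- We give a search that repeatedly shifts the query away from a centroid of the nodes it has expanded. For fixed $\alpha$ and $\epsilon$, it returns $L$ neighbors in $O(L+\log\delta)$ steps in any dimension, where $\delta$ is the aspect ratio. Its approximation factor is $1+\epsilon$ times
$$\frac{\sqrt{\alpha^4-1/4}+\sqrt{\alpha^2-1/4}}{\alpha^2-1}<\frac{\alpha}{\alpha-1}.$$
- We prove that this constant is optimal for sorted $\alpha$-reachable graphs: any search with a smaller factor needs $n^{\Omega(1)}$ steps. We also find the optimal constants for unsorted graphs and for general metrics.
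- In doubling dimension $\Delta$, we obtain factor $1+\epsilon$ on the same graph with $O(1/\epsilon)^\Delta$ additional steps.

## 1. Introduction

In nearest-neighbor search we preprocess a set $P$ of $n$ points from a metric space $(X,D)$ so that, given a query $q$, we can quickly find its $L$ nearest points $a_1,\dots,a_L$ in $P$. An answer $b_1,\dots,b_L$, listed by increasing distance from $q$, has approximation factor $C$ if $D(b_j,q)\le C\cdot D(a_j,q)$ for every $j$.

Graph indices such as DiskANN (Subramanya et al., 2019) store a directed graph on $P$ and explore it at query time. One *step* of a search reads the out-neighbors of one node. When the index is stored on disk, steps correspond to disk accesses.

Indyk & Xu (2023) proved that DiskANN with slow preprocessing builds an $\alpha$-reachable graph, on which greedy search converges to factor $\frac{\alpha+1}{\alpha-1}$. Gollapudi et al. (2025) observed that this graph is also *sorted*. They used this to lower the Euclidean factor to $\frac{\alpha}{\alpha-1}$, and they extended the analysis to $L$ neighbors. Both works bound the number of steps independently of the dimension.

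Later work obtains smaller factors in two ways. The first is to let beam search run longer, using the adaptive stopping rule of Al-Jazzazi et al. (2025). For relaxation parameter $\zeta$, Agrawal & Shiragur (2026) prove that this rule attains the factor
$$\max\Big\{\frac{\alpha}{\alpha(1+\zeta)-1},\ \frac{\alpha^2+1}{\alpha^2(1+\zeta)-1}\Big\}$$
on sorted Euclidean graphs. That theorem does not bound the number of steps. In fact, any stopping rule that beats $\frac{\alpha}{\alpha-1}$ can be forced to take $n-2$ steps, even in the plane (Proposition 3.6). The second way is to build a different graph (Har-Peled et al., 2026; Giliberti et al., 2026), with bounds that hold in fixed dimension. This leaves three questions about the graph that DiskANN already builds.

> 1. Can any search beat $\frac{\alpha}{\alpha-1}$ while keeping a logarithmic, dimension-free number of steps?

> 2. If so, what is the best possible factor, and how much of it is due to sorting?

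> 3. What becomes possible when the number of steps may depend on the dimension?

**Our Contributions.** Define
$$c_{\rm s}(\alpha)=\frac{\sqrt{\alpha^4-1/4}+\sqrt{\alpha^2-1/4}}{\alpha^2-1},\qquad c_{\rm u}(\alpha)=\frac{\alpha^2+\sqrt{2\alpha^2-1}}{\alpha^2-1}.$$
For every $\alpha>1$ we have $c_{\rm s}<\frac{\alpha^2+\alpha}{\alpha^2-1}=\frac{\alpha}{\alpha-1}$ and $c_{\rm u}<\frac{\alpha+1}{\alpha-1}$. Our main result answers the first question.

> **Theorem 1.1** (Dimension-free convergence). *Let $\alpha>1$, $0<\epsilon\le1$ and $1\le L\le n$. Let $G$ be an $\alpha$-reachable graph on a Euclidean dataset of aspect ratio $\delta$. Put $c=c_{\rm s}(\alpha)$ if $G$ is sorted, as DiskANN graphs are, and $c=c_{\rm u}(\alpha)$ otherwise. For any query $q$ and any start node,* ShiftSearch *stops within*
> $$2L+\lceil\log_\alpha 2\delta\rceil+O\Big(\frac{\alpha}{(\alpha-1)\epsilon^2}\Big)$$
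> *steps and outputs $b_1,\dots,b_L$ with*
> $$D(b_j,q)\le(1+\epsilon)\,c\cdot D(a_j,q)\quad\text{for all } j.$$
> *The hidden constant is absolute.*

Fix $\alpha$ and take $\epsilon$ to be a small enough constant. The factor is then strictly below $\frac{\alpha}{\alpha-1}$, with no additive error. The numbers of steps and of distance computations have the same order as in the theorem of Gollapudi et al. The next theorem shows that the constants cannot be lowered further.

> **Theorem 1.2** (Optimality). *Fix $\alpha>1$ and one of the following classes:*
>
> 1. *sorted $\alpha$-reachable Euclidean graphs, with $c=c_{\rm s}(\alpha)$;*
> 2. *$\alpha$-reachable Euclidean graphs, with $c=c_{\rm u}(\alpha)$;*
> 3. *DiskANN graphs in general metrics, with $c=\frac{\alpha+1}{\alpha-1}$.*
>
> *Let $1\le c'<c$. For infinitely many $n$, any randomized search that finds a $c'$-approximate nearest neighbor with probability at least $1/2$ needs $n^{\Omega(1)}$ steps on some $n$-point instance of the class with aspect ratio $O(1)$. The constants depend only on $\alpha$ and $c'$. For $\alpha\ge3/2$, the instances in case 1 can be taken to be DiskANN graphs.*

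| $\alpha$ | Sorted, previous | Sorted, optimal | Unsorted, previous | Unsorted, optimal |
|---|---|---|---|---|
| 1.1 | 11 | 9.91 | 21 | 11.44 |
| 1.2 | 6 | 5.55 | 11 | 6.39 |
| 2 | 2 | 1.97 | 3 | 2.22 |

Table 1: Euclidean factors attainable in a dimension-free number of steps.

Since $\Delta\le\log_2n$, Theorem 1.2 shows that smaller factors cost $2^{\Omega(\Delta)}$ steps. At a cost of that form, every factor above one is attainable without rebuilding the graph.

> **Theorem 1.3** (Doubling metrics). *Let $G$ be an $\alpha$-reachable graph on a dataset of doubling dimension $\Delta$, in any metric. For any $\epsilon>0$ chosen at query time, a search from any start node returns $L$ neighbors with factor $1+\epsilon$ within*
> $$2L+\lceil\log_\alpha 2\delta\rceil+1+\Big(\frac{64\alpha}{(\alpha-1)^2\epsilon}\Big)^{\Delta}$$
> *steps.*

## 2. Preliminaries

**Notation.** The $n\ge2$ points of $P$ are distinct. Their largest and smallest distances are $d_{\max}$ and $d_{\min}$, and $\delta=d_{\max}/d_{\min}$ is stored with the index. The doubling dimension $\Delta$ is the least number such that every ball in $(P,D)$ is covered by $2^\Delta$ balls in $(P,D)$ of half the radius.

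A search begins with one *discovered* node $s$. A step *expands* a discovered node, which discovers its out-neighbors. The search sees the coordinates of discovered nodes; in a general metric, it sees their distances to each other and to $q$. It must output discovered nodes.

We write $\mathcal E$ for the set of expanded nodes, and $\mathcal F$ for the *frontier* of discovered but unexpanded nodes. A *best-first step* expands the node of $\mathcal F$ closest to $q$. Classical and adaptive beam search both consist of best-first steps, and differ only in when they stop.

### 2.1. DiskANN Algorithm Overview

By a *DiskANN graph* we mean the output of slow preprocessing. The out-neighbors of $v$ are chosen by the procedure Prune, starting from the candidate set $P\setminus\{v\}$. Prune selects the remaining candidate $t$ closest to $v$, breaking ties by a fixed order, and adds the edge $(v,t)$. It then removes every candidate $x$ with $\alpha D(t,x)\le D(v,x)$, including $t$ itself. This repeats until no candidates remain.

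### 2.2. Overview of Gollapudi et al. (2025)

**Definition 2.1.** For $v\ne a$ in $P$, a *witness* for $(v,a)$ is an out-neighbor $t$ of $v$ with $D(t,a)\le D(v,a)/\alpha$. We allow $t=a$. The witness is *sorted* if also $D(v,t)\le D(v,a)$. A graph is *(sorted) $\alpha$-reachable* if every ordered pair has a (sorted) witness.

**Lemma 2.2** (Gollapudi et al., Lemma 3.2). *Every DiskANN graph is sorted $\alpha$-reachable.*

We restate their main theorem for comparison. Our proofs do not use it.

**Theorem 2.3** (Gollapudi et al., Theorem 1.1). *On a DiskANN graph, $O(L+\log_\alpha\frac{\delta}{(\alpha-1)\epsilon})$ steps of beam search of width $L$ give $D(b_j,q)\le\epsilon+C\cdot D(a_j,q)$ for all $j$. Here $C=\frac{\alpha}{\alpha-1}$ in Euclidean space and $C=\frac{\alpha+1}{\alpha-1}$ in general.*

## 3. Overview of Proof

This section states the lemmas and explains how they fit together. Complete proofs are in the appendices.

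The first lemma follows a chain of witnesses until it leaves $\mathcal E$. This argument appears in Gollapudi et al. (Appendix B.3) and in Agrawal & Shiragur.

**Lemma 3.1** (Frontier lemma). *Let $G$ be (sorted) $\alpha$-reachable, $v\in\mathcal E$ and $a\in P\setminus\mathcal E$. There is $t\in\mathcal F$ that either is a (sorted) witness for $(v,a)$ or satisfies $D(t,a)\le D(v,a)/\alpha^2$.*

Our searches output the $L$ expanded nodes closest to $q$. They stop early if $\mathcal F$ becomes empty, in which case $\mathcal E=P$ by Lemma 3.1.

If $\mathcal E=P$ at the end, the output is exact. Otherwise, let $a$ be a point closest to $q$ among those that are *never* expanded, and put $r=D(a,q)$. To prove a factor $C\ge1$, it is enough to show that
$$\text{at least $L$ expanded nodes lie within distance $Cr$ of $q$.}\tag{1}$$
Indeed, if $a_1,\dots,a_j$ are all expanded, then $D(b_j,q)=D(a_j,q)$. If not, then $r\le D(a_j,q)$, and (1) gives $D(b_j,q)\le C\cdot D(a_j,q)$.

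Both of our searches begin with a *warm-up* of $L+\lceil\log_\alpha2\delta\rceil$ best-first steps. Let $u$ be the $L$th closest node to $q$ among those expanded in the warm-up, and let $R=D(u,q)$. The recurrence of Indyk & Xu gives the following bound.

**Lemma 3.2** (Warm-up). *In any metric, $R\le\frac{4\alpha}{\alpha-1}\,r$.*

### 3.1. Progress Toward a Shifted Query

In Sections 3.1 and 3.2 the metric is Euclidean, and we translate so that $q=0$.

In the tight example for beam search, the search stalls at a node $v$ with $\langle v,a\rangle<0$. This obtuse angle is essential: if $\langle v,a\rangle\ge0$ and $\|v\|>c_{\rm s}r$, a sorted witness turns out to be closer to $q$ than $v$ is. The search does not know $a$. However, points whose centroid is $q$ cannot all make an obtuse angle with $a$. We therefore look for expanded nodes that are close to $q$ and also balanced around it.

For a probability distribution $\pi$ on $\mathcal E$ with mean $\bar v$, define the *potential* and the *shifted query* by
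$$\Phi(\pi)=\mathbb E_{v\sim\pi}\|v\|^2+\kappa\|\bar v\|^2,\qquad z(\pi)=-\kappa\bar v .$$
The constant $\kappa$ and a rate $\theta$ are determined by $\alpha$ and by the constant $c$ of Theorem 1.1. Let $\gamma=\frac{c^2-1}{2c^2}$ in the sorted case and $\gamma=0$ in the unsorted case, and set
$$\begin{gathered}
\beta=\alpha^{-2},\qquad \sigma=\tfrac12(1-\beta)(c^2+1),\qquad p=\gamma+\sigma,\qquad \mu=\gamma/p,\\
\lambda=\Big(1-\frac1p\Big)\frac{c^2}{c^2+1},\qquad \kappa=\frac\lambda\sigma-\mu,\qquad \theta=1-p\mu^2-\lambda .
\end{gathered}\tag{2}$$
For example, a sorted graph with $\alpha=1.2$ has $\kappa\approx0.07$ and $\theta\approx0.17$. This choice of $\kappa$ cancels the unknown term $\langle\bar v,a\rangle$ in the proof of our key inequality.

**Lemma 3.3** (Shifted query inequality). *At any time, for every distribution $\pi$ on $\mathcal E$ and $z=z(\pi)$,*
$$\min_{x\in\mathcal F}\|x-z\|^2\le\mathbb E_{v\sim\pi}\|v-z\|^2-\theta\big(\Phi(\pi)-c^2r^2\big).$$

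Write $\mathbf 1_x$ for the point mass at $x$. The derivative of $\Phi$ at $\pi$ in the direction $\mathbf 1_x-\pi$ is exactly $\|x-z\|^2-\mathbb E\|v-z\|^2$. So the frontier contains a descent direction whenever $\Phi(\pi)>c^2r^2$.

**Lemma 3.4** (Descent). *Suppose $\Phi(\pi)>\rho_0^2\ge c^2r^2$, and let $x$ be the node of $\mathcal F$ closest to $z(\pi)$. Then*
$$\min_{0\le\eta\le1}\Phi\big((1-\eta)\pi+\eta\mathbf 1_x\big)\le\Phi(\pi)-\frac{\theta\,(\Phi(\pi)-\rho_0^2)^2}{44\,\Phi(\pi)}.$$

This update is a step of the method of Frank & Wolfe (1956), and Lemma 3.4 follows its standard analysis (see Jaggi, 2013). Steering a search away from items already seen is also familiar from relevance feedback (Rocchio, 1971) and diversified ranking (Carbonell & Goldstein, 1998). The new ingredient is Lemma 3.3.

### 3.2. Convergence Rate of ShiftSearch

Driving $\Phi$ down to about $c^2r^2$ produces one good node, but (1) asks for $L$ of them. We therefore fix a threshold $\rho$ and keep all nodes of norm at most $\rho$ out of $\pi$. The potential then stays above $\rho^2$. If $\rho$ is somewhat larger than $cr$, Lemma 3.4 can apply only a bounded number of times, and every other step finds a node within the threshold. Since $r$ is unknown, we try thresholds in increasing order.

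---

**Algorithm 1** ShiftSearch$(s,q,L,\epsilon)$, in coordinates with $q=0$

1. Run the warm-up from $s$ to obtain $u$ and $R$.
2. Set $\xi=\epsilon/3$ and $M=\lceil120/(\theta\xi)\rceil$.
3. For $\rho=\frac R5,\ \frac R5(1+\xi),\ \frac R5(1+\xi)^2,\dots$, run one *round*. Set $\pi\leftarrow\mathbf 1_u$, and repeat the following until the round has had $M$ misses:
   - If $L$ expanded nodes have norm at most $\rho$, **return** the $L$ expanded nodes closest to $q$.
   - Expand the node $x\in\mathcal F$ closest to $z(\pi)$.
   - If $\|x\|\le\rho$, call the step a *hit* and leave $\pi$ unchanged.
   - Otherwise call it a *miss*, and set $\pi\leftarrow(1-\eta)\pi+\eta\mathbf 1_x$, where $\eta\in[0,1]$ minimizes $\Phi$.

---

**Lemma 3.5** (Round lemma). *A round with $\rho\ge(1+\xi)cr$ returns before it has had $M$ misses.*

A hit stays within all later thresholds, so there are at most $L$ hits in total. There are $O(1/\epsilon)$ rounds, and Theorem 1.1 follows (Appendix B.3).

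The algorithm only needs the mean and second moment of $\pi$, and choosing $\eta$ means minimizing a quadratic in one variable. The shifted query takes $O\big(\frac{\alpha}{(\alpha-1)\epsilon^2}\big)$ values, and each discovered node is compared with each value at most once. For fixed $\alpha$ and $\epsilon$, this is a constant number of distance computations per discovered node.

### 3.3. Tightness

No choice of beam width or stopping rule could give Theorem 1.1. To show this, we combine the tight example of Gollapudi et al. with the observation of Indyk & Xu that a cluster can crowd the queue.

**Proposition 3.6.** *Let $1\le c'<\frac{\alpha}{\alpha-1}$ and $n\ge3$. There is a DiskANN graph on $n$ points in the plane with aspect ratio $O(n)$, together with a query and a start node, such that $n-2$ best-first steps discover no $c'$-approximate nearest neighbor.*

For Theorem 1.2, we place all points but one on a sphere around $q$ and hide the nearest neighbor in one of $m$ directions. Each node has a witness on the sphere for all but a constant number of these directions. One step therefore tests only a constant number of them. Appendix C gives the constructions.

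### 3.4. Doubling Metrics

For Theorem 1.3, we follow the warm-up by expanding only nodes that are near $q$ and well separated from $\mathcal E$. A packing bound limits their number. Once none remain, reachability forces a frontier node to lie very close to $a$.

Searching among separated points underlies navigating nets (Krauthgamer & Lee, 2004). Har-Peled et al. (2026) use it to choose $\epsilon$ at query time, for one neighbor, on their greedy-permutation graph with a fixed start. Their running time is better than ours, while Theorem 1.3 applies to every $\alpha$-reachable graph, every start node and every $L$. The proof is in Appendix D.

## 4. Conclusion

The factor $\frac{\alpha}{\alpha-1}$ is a limit of best-first search. On sorted $\alpha$-reachable Euclidean graphs, the threshold for a logarithmic, dimension-free number of steps is $c_{\rm s}(\alpha)$, and without sorting it is $c_{\rm u}(\alpha)$.

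For $1<\alpha<3/2$, our sorted lower-bound graphs need not be outputs of Prune. It remains open whether further properties of Prune allow a smaller factor in that range. As in the earlier analyses, our guarantees do not cover fast preprocessing, and we have not evaluated ShiftSearch experimentally.

## References

- Agrawal, V. and Shiragur, K. Variants of beam search for DiskANN. arXiv:2611.26609, 2026.
- Al-Jazzazi, Y., Diwan, H., Gou, J., Musco, C., Musco, C., and Suel, T. Distance adaptive beam search for provably accurate graph-based nearest neighbor search. *NeurIPS*, 2025.
- Carbonell, J. and Goldstein, J. The use of MMR, diversity-based reranking for reordering documents and producing summaries. *SIGIR*, 1998.
- Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- Giliberti, J., Har-Peled, S., Sauer, J., and Vakilian, A. Graph-based nearest-neighbor search without the spread. arXiv:2602.06633, 2026.
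- Gollapudi, S., Krishnaswamy, R., Shiragur, K., and Wardhan, H. Sort before you prune: Improved worst-case guarantees of the DiskANN family of graphs. *ICML*, 2025.
- Har-Peled, S., Raichel, B., and Robson, E. W. The road to the closest point is paved by good neighbors. arXiv:2509.23966, version of December 2026.
- Indyk, P. and Xu, H. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. *NeurIPS*, 2023.
- Jaggi, M. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- Krauthgamer, R. and Lee, J. R. Navigating nets: Simple algorithms for proximity search. *SODA*, 2004.
- Rocchio, J. J. Relevance feedback in information retrieval. In *The SMART Retrieval System*, 1971.
- Subramanya, S. J., Devvrit, Kadekodi, R., Krishnaswamy, R., and Simhadri, H. V. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. *NeurIPS*, 2019.

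## A. Progress Toward a Shifted Query

### A.1. Proof for Lemma 3.1

Put $t_0=v$. While $t_i\ne a$, let $t_{i+1}$ be a (sorted) witness for $(t_i,a)$. Then $D(t_i,a)\le D(v,a)/\alpha^i$, and since $P$ is finite the sequence reaches $a$. Let $t_i$ be its first unexpanded node. Then $i\ge1$ and $t_{i-1}\in\mathcal E$, so $t_i\in\mathcal F$. The cases $i=1$ and $i\ge2$ give the two alternatives. $\square$

### A.2. Properties of the constants

We will use the following identity, valid for any vectors $t,v,a$ and $y=\mu v+(1-\mu)a$:
$$\|t-y\|^2=(1-\mu)\|t-a\|^2+\mu\|t-v\|^2-\mu(1-\mu)\|v-a\|^2.\tag{3}$$

**Lemma A.1.** *Let $\omega=\sqrt{\beta(1-\mu)+\mu^2}$. In both the sorted and the unsorted case:*

- *(a) $c>1$ and $\frac{\sqrt3}{2}\frac{\alpha}{\alpha-1}\le c\le\frac{\alpha+1}{\alpha-1}$. Also $0\le\gamma<\frac12$, $\sigma^2=c^2(1-\gamma^2)$ and $p>1$.*
- *(b) $\beta+\mu\le\omega$ and $\lambda=\omega^2p/(p-1)$.*
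- *(c) $\sigma^2/p+\lambda=\theta c^2$ and $\frac1{2c}\le\frac3{4p}\le\theta\le1$.*
- *(d) $0\le\kappa\le1$, $\ 4\kappa(1+\kappa)\le11\theta$, and $\kappa(p-1)+\theta\le1$.*

*Proof.* **(a)** In the sorted case, put $A=\sqrt{\alpha^4-1/4}$ and $B=\sqrt{\alpha^2-1/4}$. We have $A>\alpha^2-1$, $\frac{\sqrt3}2\alpha^2\le A\le\alpha^2$ and $\frac{\sqrt3}2\alpha\le B\le\alpha$. These give the bounds on $c$, and hence those on $\gamma$.

Since $A^2-B^2=\alpha^2(\alpha^2-1)$, we have $1/c=(A-B)/\alpha^2$. Also $(1-\beta)c=(A+B)/\alpha^2$. Therefore
$$(1-\beta)^2c^2+c^{-2}=\frac{2(A^2+B^2)}{\alpha^4}=3-(1-\beta)^2 .$$
So $(1-\beta)^2(c^2+1)=3-c^{-2}=2(1+\gamma)$. Together with the definition of $\gamma$, this gives
$$(1-\beta)\sigma=1+\gamma,\qquad 2c^2(1-\gamma)=c^2+1\qquad\text{(sorted case).}\tag{4}$$
Hence $\sigma^2=\frac12(1+\gamma)(c^2+1)=c^2(1-\gamma^2)$.

In the unsorted case, the bounds on $c$ follow from $\alpha\le\sqrt{2\alpha^2-1}\le2\alpha+1$. The number $c$ is a root of $(\alpha^2-1)(c^2+1)=2\alpha^2c$, which says that $\sigma=c$.

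In both cases, consider the plane vectors $v^*=(c,0)$, $a^*=(0,1)$ and $t^*=\gamma v^*+\sigma a^*$. We have $c=\|t^*\|\le\gamma c+\sigma<pc$, so $p>1$.

**(b)** After squaring, $\beta+\mu\le\omega$ becomes $3\mu\le1-\beta$, that is, $3\gamma\le(1-\beta)p$. This is clear when $\gamma=0$. In the sorted case, (4) gives $(1-\beta)p\ge1+\gamma\ge3\gamma$.

Next, $\|t^*-a^*\|^2=c^2+1-2\sigma=\beta(c^2+1)$. In the sorted case $\|t^*-v^*\|^2=2c^2(1-\gamma)=c^2+1$, and in the unsorted case $\mu=0$. Since $\mu v^*+(1-\mu)a^*=t^*/p$, identity (3) gives $c^2(1-1/p)^2=\omega^2(c^2+1)$ in both cases. This is the stated formula for $\lambda$.

**(c)** From (2),
$$\theta=\frac{1-\gamma^2}{p}+\frac{1-1/p}{c^2+1}.$$
Multiplying by $c^2$ gives the identity. The first term is at least $\frac3{4p}$, and $p\le c+\frac12\le\frac32c$. The bound $\theta\le1$ is immediate from (2).

**(d)** In the unsorted case $\kappa=\lambda/\sigma>0$. In the sorted case, (4) gives $p\lambda=\frac{\sigma+\gamma-1}{2(1-\gamma)}$. The inequality $\kappa\ge0$ means $p\lambda\ge\gamma\sigma$, so it is equivalent to
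$$\sigma(1-2\gamma+2\gamma^2)\ge1-\gamma .$$
Here $c^2=1/(1-2\gamma)$, so $\sigma^2=(1-\gamma^2)/(1-2\gamma)$. After squaring, the inequality follows from
$$(1+\gamma)(1-2\gamma+2\gamma^2)^2-(1-\gamma)(1-2\gamma)=2\gamma^2(1-2\gamma^2+2\gamma^3)\ge0 .$$

In both cases $p-1<\sigma$ and $\lambda\le(p-1)/p$, so $\kappa\le\lambda/\sigma\le1/p\le1$. Thus $4\kappa(1+\kappa)\le8/p\le11\theta$ by (c). Finally, $\kappa(p-1)\le\lambda\le1-\theta$. $\square$

### A.3. Proof for Lemma 3.3

Fix $v\in\mathcal E$. Let $t\in\mathcal F$ be given by Lemma 3.1, and put $y=\mu v+(1-\mu)a$. We claim that
$$\|t-y\|\le\omega\|v-a\| .$$
If $t$ is a witness, this follows from (3), because $\|t-a\|^2\le\beta\|v-a\|^2$ and either $\|t-v\|\le\|v-a\|$ or $\mu=0$. Otherwise $\|t-y\|\le\|t-a\|+\|a-y\|\le(\beta+\mu)\|v-a\|$, and Lemma A.1(b) applies.

The triangle inequality, Cauchy–Schwarz and Lemma A.1(b) now give
$$\min_{x\in\mathcal F}\|x-z\|^2\le\|t-z\|^2\le p\|y-z\|^2+\frac p{p-1}\|t-y\|^2\le p\|\mu v+(1-\mu)a-z\|^2+\lambda\|v-a\|^2 .$$
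Average over $v\sim\pi$, and write $S=\mathbb E\|v\|^2$. Using $p\mu=\gamma$, $p(1-\mu)=\sigma$ and $z=-\kappa\bar v$, the right side becomes
$$(p\mu^2+\lambda)S+\Big(\frac{\sigma^2}p+\lambda\Big)r^2+(p\kappa^2+2\gamma\kappa)\|\bar v\|^2+2(\sigma\mu+\sigma\kappa-\lambda)\langle\bar v,a\rangle .$$
The last coefficient is zero by the definition of $\kappa$. The first two coefficients are $1-\theta$ and $\theta c^2$. Subtracting
$$\mathbb E\|v-z\|^2=S+(2\kappa+\kappa^2)\|\bar v\|^2,\tag{5}$$
we obtain
$$\min_{x\in\mathcal F}\|x-z\|^2-\mathbb E\|v-z\|^2\le-\theta S+\theta c^2r^2-\kappa\big(2(1-\gamma)-\kappa(p-1)\big)\|\bar v\|^2 .$$
By Lemma A.1, $\kappa\ge0$ and $2(1-\gamma)-\kappa(p-1)\ge1-\kappa(p-1)\ge\theta$. So the right side is at most $-\theta(\Phi(\pi)-c^2r^2)$. $\square$

### A.4. Proof for Lemma 3.4

Write $\Phi=\Phi(\pi)$ and $z=z(\pi)$. Expanding the definition of the potential gives
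$$\Phi\big((1-\eta)\pi+\eta\mathbf 1_x\big)=\Phi+\eta\big(\|x-z\|^2-\mathbb E\|v-z\|^2\big)+\eta^2\kappa\|x-\bar v\|^2 .$$
By Lemma 3.3, the coefficient of $\eta$ is at most $-\theta(\Phi-\rho_0^2)<0$. In particular, $\|x-z\|^2\le\mathbb E\|v-z\|^2$. By convexity, also $\|\bar v-z\|^2\le\mathbb E\|v-z\|^2$.

Equation (5) and $\|\bar v\|^2\le S$ give $\mathbb E\|v-z\|^2\le(1+\kappa)\Phi$. Hence
$$\kappa\|x-\bar v\|^2\le4\kappa(1+\kappa)\Phi\le11\theta\Phi .$$
The new potential is therefore at most $\Phi-\eta\theta(\Phi-\rho_0^2)+11\eta^2\theta\Phi$. Take $\eta=(\Phi-\rho_0^2)/(22\Phi)$, which lies in $[0,1]$. $\square$

## B. Convergence Analysis of ShiftSearch

### B.1. Proof for Lemma 3.2

Let $x_0=s,x_1,\dots$ be the nodes expanded in the warm-up. Put $d_i=D(x_i,q)$ and $K=\frac{\alpha+1}{\alpha-1}$. After $x_i$ is expanded, Lemma 3.1 gives a frontier node within $D(x_i,a)/\alpha$ of $a$. Hence $d_{i+1}\le r+(d_i+r)/\alpha$, which is the same as
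$$d_{i+1}-Kr\le(d_i-Kr)/\alpha .$$
Also $d_0-Kr\le D(s,a)\le d_{\max}$. So for $i\ge\lceil\log_\alpha2\delta\rceil$ we have $d_i\le Kr+d_{\min}/2$.

Since $x_i\ne a$, we have $d_{\min}\le d_i+r$. Combining the two bounds gives $d_i\le(2K+1)r\le\frac{4\alpha}{\alpha-1}r$. The warm-up contains $L$ such indices $i$. $\square$

### B.2. Proof for Lemma 3.5

If $\rho\ge R$, the round returns immediately. So assume $R/5\le\rho<R$. Throughout the round, $\pi$ is supported on $u$ and on misses, all of which have norm greater than $\rho$. Thus $\Phi(\pi)>\rho^2$.

Put $\rho_0=\rho/(1+\xi)\ge cr$ and $g=\Phi(\pi)/\rho_0^2-1$. Then $g>2\xi$ at all times. Since $\xi\le1/3$, initially
$$g<(1+\kappa)R^2/\rho_0^2\le2\cdot25\cdot\tfrac{16}9<e^5 .$$
A hit leaves $g$ unchanged. By Lemma 3.4, a miss lowers $g$ by at least $\frac{\theta g^2}{44(1+g)}$.

The function $\psi(g)=1/g-\ln g$ is convex on $(0,\infty)$, with derivative $-(1+g)/g^2$. So each miss raises $\psi(g)$ by at least $\theta/44$. After $M$ misses we would have
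$$\psi(g)>-5+\frac{120}{44\,\xi}>\frac1\xi .$$
But $g>2\xi$ implies $\psi(g)<\frac1{2\xi}+\ln\frac1{2\xi}<\frac1\xi$, a contradiction. $\square$

### B.3. Proof for Theorem 1.1

*Number of steps.* The warm-up takes $L+\lceil\log_\alpha2\delta\rceil$ steps. The thresholds never decrease, so after $L$ hits in total the algorithm returns before taking another step. A round with $\rho\ge R$ returns immediately, so only $O(1/\epsilon)$ rounds take any steps. Each has at most $M$ misses, and $M=O\big(\frac{\alpha}{(\alpha-1)\epsilon}\big)$ by Lemma A.1(a) and (c). Summing gives the stated bound.

*Approximation.* We may assume that some point is never expanded, so that $a$ and $r$ are defined. Let $\rho$ be the threshold at which the algorithm returns.

If it returns in the first round, Lemmas 3.2 and A.1(a) give
$$\rho=\frac R5\le\frac45\cdot\frac2{\sqrt3}\,cr\le cr .$$
Otherwise the previous round had $M$ misses, so $\rho/(1+\xi)<(1+\xi)cr$ by Lemma 3.5.

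In both cases $\rho\le(1+\xi)^2cr\le(1+\epsilon)cr$. Hence (1) holds with $C=(1+\epsilon)c$. $\square$

## C. Tight Examples

### C.1. Proof for Proposition 3.6

Choose $\alpha'>\alpha$ with $\frac{\alpha'}{\alpha'-1}>c'$. The construction in Lemma A.1 of Gollapudi et al., with parameter $\alpha'$, gives points $v,t,a,q$ in the plane with
$$D(v,t)=D(v,a)=\alpha'D(t,a),\qquad D(v,q)=D(t,q)=\tfrac{\alpha'}{\alpha'-1}D(a,q).$$
Move $a$ slightly away from $v$, and move $q$ slightly in the direction $v-t$. Then
$$D(v,t)<D(v,a),\qquad\alpha D(t,a)<D(v,a),\qquad c'D(a,q)<D(v,q)<D(t,q).$$

Replace $v$ by a cluster of $n-2$ equally spaced points on a short segment whose length does not depend on $n$. The aspect ratio is $O(n)$. If the segment is short enough, these inequalities hold for every cluster point, and no cluster point removes $t$ from the candidates of another. So Prune at a cluster point selects $t$ and never selects $a$.

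Start the search in the cluster. While some cluster point is unexpanded, Lemma 3.1 gives a frontier node within the length of the segment from it. That node is in the cluster, and so it is closer to $q$ than $t$ is. The first $n-2$ steps therefore stay in the cluster. They do not discover $a$, which is the only $c'$-approximate nearest neighbor. $\square$

### C.2. Proof for Theorem 1.2

For each class we fix a constant $h$. For every large $m$ we construct a query $q$, a set $W$ with $m\le|W|\le m^h$, and a base graph on $W$. We also construct $m$ instances, where instance $i$ has dataset $W\cup\{a^{(i)}\}$. They will have two properties:

- (P1) $D(a^{(i)},q)=1$, and $D(x,q)>c'$ for all $x\in W$.
- (P2) Each $x\in W$ has the same out-neighbors in instance $i$ as in the base graph, except for at most $h$ indices $i$.

These properties imply the theorem. Fix a start node in $W$, fix the random bits of the search, and simulate at most $T$ steps on the base graph. By (P2), for all but $hT$ indices $i$ the run on instance $i$ is identical and does not discover $a^{(i)}$. By (P1), the search fails on those instances. For uniformly random $i$, its success probability is thus at most $hT/m$. Hence it needs $T\ge m/(2h)\ge(n-1)^{1/h}/(2h)$.

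**General metrics.** Let $h=1$, $c=\frac{\alpha+1}{\alpha-1}$ and $W=\{x_1,\dots,x_m\}$, with the complete base graph. For $j\ne l$, set $D(x_j,x_l)=2$. Set $D(x_j,q)=c$ for all $j$, and
$$D(a^{(i)},q)=1,\qquad D(a^{(i)},x_i)=c-1,\qquad D(a^{(i)},x_j)=c+1\quad(j\ne i).$$
These distances satisfy the triangle inequality because $c>1$, and the aspect ratio depends only on $\alpha$.

For $j\ne i$, Prune at $x_j$ first selects all other points of $W$: they are closer than $a^{(i)}$, and none removes another. The point $x_i$ removes $a^{(i)}$, since $\alpha(c-1)=c+1$. So the DiskANN graphs satisfy (P1) and (P2).

**Euclidean, unsorted.** Let $h=1$, $c=c_{\rm u}$ and $q=0$. Put $x_j=ce_j$ and $a^{(i)}=e_i$ in $\mathbb R^m$. The base graph is complete. Instance $i$ adds the edge $(x_i,a^{(i)})$ and all edges out of $a^{(i)}$.

Since $\alpha(c-1)=\sqrt{c^2+1}$, the point $x_i$ is a witness for $(x_j,a^{(i)})$ whenever $j\ne i$. So the graph is $\alpha$-reachable. Properties (P1) and (P2) hold, and the aspect ratio depends only on $\alpha$.

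**Euclidean, sorted.** Let $c=c_{\rm s}$, take $\gamma,\beta,\sigma$ as in (2), and fix $c_1\in(c',c)$. Again $q=0$ and $a^{(i)}=e_i$. A *word* is a sequence $w=(w_0,\dots,w_{h-1})$ of distinct letters from $\{1,\dots,m\}$. Let $W$ consist of the points
$$x_w=c_1\nu\sum_{l=0}^{h-1}\gamma^le_{w_l},\qquad\text{where }\ \nu=\sqrt{\frac{1-\gamma^2}{1-\gamma^{2h}}}\ge\sqrt{1-\gamma^2}.$$
They all have norm $c_1$, which gives (P1).

If two words first differ in position $l$, their points differ by at least $c_1\nu\gamma^l(1-\gamma)$ in each of two coordinates. Also $D(a^{(i)},x_w)\ge c_1-1$, and the diameter is at most $2c_1$. So the aspect ratio is bounded independently of $m$.

Suppose the letter $i$ does not occur in $w$, so that $D(x_w,a^{(i)})^2=c_1^2+1$. Let $iw$ be the word $(i,w_0,\dots,w_{h-2})$. Then
$$D(x_w,x_{iw})^2=2c_1^2(1-\gamma_h),\qquad\text{where }\ \gamma_h=\gamma\,\frac{1-\gamma^{2h-2}}{1-\gamma^{2h}} .$$
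As $h\to\infty$, this tends to $2c_1^2(1-\gamma)$, which by (4) equals $c_1^2+c_1^2/c^2<c_1^2+1$. So for a large enough constant $h$,
$$D(x_w,x_{iw})<D(x_w,a^{(i)}).\tag{6}$$

By Lemma A.1(a),
$$2\nu\ge2\sigma/c=(1-\beta)(c+1/c)\ge(1-\beta)(c_1+1/c_1).$$
Hence every word $w'$ that begins with $i$ satisfies
$$D(x_{w'},a^{(i)})^2=c_1^2+1-2c_1\nu\le\beta(c_1^2+1)=D(x_w,a^{(i)})^2/\alpha^2 .\tag{7}$$

Take the complete base graph. In instance $i$, add all edges out of $a^{(i)}$, and an edge to $a^{(i)}$ from each $x_w$ whose word contains $i$. For every other word $w$, (6) and (7) show that $x_{iw}$ is a sorted witness for $(x_w,a^{(i)})$. So the graph is sorted $\alpha$-reachable, and (P2) holds.

**DiskANN graphs for $\alpha\ge3/2$.** Keep the same points, and use the DiskANN graphs of $W$ and of $W\cup\{a^{(i)}\}$. Now $c<\frac{\alpha}{\alpha-1}\le3$, so $\gamma<4/9$ and
$$\alpha^2(1-\gamma^2)(1-\gamma)>\tfrac94\cdot\tfrac{65}{81}\cdot\tfrac59=\tfrac{325}{324}.$$
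Increase $h$, if necessary, so that $\frac{325}{324}(1-\gamma)>1-\gamma_h$. Suppose $i$ does not occur in $w$, and let $w'$ be a word that does not begin with $i$. Then $w'$ and $iw$ differ in position $0$, so
$$\alpha^2D(x_{w'},x_{iw})^2\ge2c_1^2\alpha^2(1-\gamma^2)(1-\gamma)^2>2c_1^2(1-\gamma_h)=D(x_w,x_{iw})^2 .\tag{8}$$

Consider Prune at $x_w$. By (6), it cannot select $a^{(i)}$ while $x_{iw}$ is still a candidate. By (8), the selected point that removes $x_{iw}$, possibly $x_{iw}$ itself, has a word beginning with $i$. By (7), that point also removes $a^{(i)}$ if it is still present.

Thus $a^{(i)}$ is never selected, and Prune makes the same selections as it does on $W$ alone. This is (P2). $\square$

## D. Proof for Theorem 1.3

Run the warm-up. If $R=0$, the answer is exact and we stop. Otherwise put $\tau=\frac{(\alpha-1)^2\epsilon R}{4\alpha}$ and run two more phases:

1. While some $x\in\mathcal F$ has $D(x,q)\le3R$ and $D(x,\mathcal E)\ge\tau$, expand such an $x$.
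2. Take $L$ best-first steps.

*Number of steps.* The nodes expanded in phase 1 are pairwise at least $\tau$ apart, and they lie within $4R$ of $u$. Let $k\ge0$ be the least integer with $8R/2^k<\tau$. The ball of radius $4R$ around $u$ is covered by $2^{k\Delta}$ balls of radius $4R/2^k$, and each contains at most one of these nodes. So phase 1 takes at most $\max\{1,(16R/\tau)^\Delta\}$ steps, which gives the stated bound.

*Approximation.* Define $a$ and $r$ as in Section 3. If $r\ge R$, then (1) already holds with $C=1$. So assume $r<R$.

At the end of phase 1, apply Lemma 3.1 to the expanded node closest to $a$. It gives $t\in\mathcal F$ with
$$\alpha D(t,a)\le D(a,\mathcal E)\le D(a,u)<2R .$$
Thus $D(t,q)<3R$. Since phase 1 has ended, $D(t,\mathcal E)<\tau$. Hence $\alpha D(t,a)\le D(a,\mathcal E)\le D(t,a)+\tau$, and Lemma 3.2 gives
$$D(t,a)\le\frac\tau{\alpha-1}\le\epsilon r .$$

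From then on, the frontier always contains a node within $\epsilon r$ of $a$. Until $t$ is expanded, $t$ is such a node. Afterwards, Lemma 3.1 with $v=t$ supplies one. So all $L$ nodes expanded in phase 2 lie within $(1+\epsilon)r$ of $q$, which is (1) with $C=1+\epsilon$. $\square$
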